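# Optimal Covariance Estimation from Compressed Data for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ Gaussian vectors in $\mathbb R^d$ is compressed separately to $b$ bits, and a fusion center estimates their covariance $C$ in spectral norm. For $n\gtrsim d$ and $\log n\lesssim b\le d$, we determine the minimax error over all encoders for every eigenvalue profile, up to universal constants in the error and in $b$. Without feedback, compression costs as much as adding white noise of variance $s$, where $\log\det(I+C/s)=b$. For decaying spectra this improves the known bounds polynomially. We also determine the large-sample error with feedback, which is governed by $\operatorname{tr}C^{1/2}$.

## I. Introduction

Principal component analysis, discriminant analysis and whitening all begin with an estimate of a covariance matrix. When the observations are produced at remote sites, each may have to be compressed before it reaches the fusion center.

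Standard methods send $m$ measurements of each vector and average debiased back-projections. The measurements are either random projections [2], [4] or, in the DACE method of Chen et al. [1], entries drawn with a mixture of $\ell_1$ and $\ell_2$ weights. Chen et al. ask how the compression should be designed to make the estimate as precise as possible.

Existing results leave two gaps. The upper bounds see the spectrum only through its trace and its largest eigenvalue. The lower bounds, to our knowledge, either restrict the encoder or use nearly isotropic covariances, so they do not cover arbitrary data-aware encoders on decaying spectra.

We close both gaps for Gaussian data. Our contributions are as follows.

- First, we propose an Anchored Covariance Estimator (ACE). It attains the error rate of the uncompressed sample covariance of $\mathcal N(0,C+sI)$, where $s$ is the noise level at which a Gaussian channel carries $\Theta(b)$ bits.
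- Second, we prove a matching lower bound for every spectrum and all encoders without feedback. The key step shows that noise confined to an unknown subspace obstructs a short message as much as white noise does.
- Third, we find the optimal large-sample error with feedback. It can be polynomially smaller, and it is attained by using DACE's mixture of weights in an estimated eigenbasis.

## II. Problem Definition and Related Work

### A. Notations and Problem Definition

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm and $M^+$ for the pseudoinverse. Logarithms are natural. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $c$ involve only universal constants.

Fix $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $\lambda_1>0$. Put $\Lambda=\operatorname{diag}(\lambda_j)$, $\tau=\sum_j\lambda_j$ and $\omega=\sum_j\sqrt{\lambda_j}$. The vectors $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,C)$, where
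$$C\in\mathcal C(\lambda)=\{C\succeq0:\ \lambda_j(C)\le\lambda_j\text{ for all }j\}.$$
The eigenvectors are unknown.

In a *one-way protocol*, message $i$ consists of $b$ bits computed from $x_i$ and public randomness by any measurable, possibly randomized, rule. In a *protocol with feedback*, it may also depend on messages $1,\dots,i-1$. Let $\mathcal R_1$ and $\mathcal R_{\rm fb}$ be the values of
$$\inf_{\text{protocol},\,\widehat C}\ \sup_{C\in\mathcal C(\lambda)}\mathbb E\|\widehat C-C\|^2$$
in the two models. For a sufficiently large universal constant $K$, we assume throughout that
$$n\ge Kd,\qquad K^2\log n\le b\le d. \tag{1}$$
For any real $b>0$, define the *noise level* $s(b)$ and the rate $\Phi(b)$ by
$$\sum_{j=1}^d\log\Big(1+\frac{\lambda_j}{s(b)}\Big)=b,\qquad
\Phi(b)=\min\Big\{\lambda_1^2,\ \frac{(\lambda_1+s(b))(\tau+d\,s(b))}{n}\Big\}. \tag{2}$$
For comparison, the uncompressed sample covariance has squared error of order $\lambda_1\tau/n$ [3].

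### B. Related Work

The earlier work falls into three groups.

- *Oblivious projection.* Azizyan et al. [2] obtain squared error $\widetilde O(\lambda_1^2d^3/(nm^2))$ from $m$ random projections per vector. They prove its worst-case optimality for those measurements and give a low-rank upper bound. Saad-Falcon et al. [5] separate adaptive from nonadaptive linear measurements for the leading eigenvector.
- *Data-aware sampling.* DACE [1] gains when $\|x_i\|_1/|x_i|$ is small. In a generic eigenbasis this ratio has order $\sqrt d$. The leading term of its squared-error bound is then $\widetilde O(ds_0(\lambda_1+s_0)/n)$, with $s_0=\tau/m$.
- *Estimation from bits.* Barnes et al. [6] bound the Fisher information of arbitrary messages at a fixed parameter, and we use their bounds in Theorem 3. Rahmani et al. [7] split the coordinates among agents. Dirksen et al. [8] quantize every coordinate. Kipnis and Reeves [9] approximate the error of random spherical codes by Gaussian noise.

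Several of our tools are borrowed. ACE combines a Nyström decomposition [10], quantization with exactly Gaussian error [11], and random binning with universal decoding [12] (see also [13]). Our lower bound adapts energy estimates for random projections [14], Glaeser's inequality [15] and Efroimovich's entropy argument [16]. Klartag and Regev [17] used a related smoothing effect in communication complexity. The feedback protocol simulates a channel by rejection sampling, as in [18].

## III. Our Proposal

### A. Method and Algorithm

Every vector is measured by one fixed *anchor* matrix and by two *probe* matrices that change between blocks. The center regresses the probes on the anchor and estimates the residual covariance separately. Thus only the residual contributes back-projection noise. The universal constants $c_1,c_2,K$ are chosen large, in that order, with $c_2$ an integer.

**Algorithm 1: Anchored Covariance Estimator (ACE).**

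Set $s=s(b/K)$, $q=\lceil c_1b/K\rceil$, $T=c_2q$ and $\sigma^2=qs$. Form $N=\lfloor n/T\rfloor$ blocks of $T$ vectors. Draw public, independent, standard Gaussian $q\times d$ matrices $G_0$ and $G_t',G_t''$ for $t\le N$. Stack $G_0,G_t',G_t''$ as $S_t$.

For vector $i$ in block $t$:

1. For each $j\le3q$, draw a public step $\Delta_{ji}=2\sigma\chi_{ji}$ and a public dither $U_{ji}$, all independent. Here $\chi_{ji}$ has the chi distribution with three degrees of freedom and $U_{ji}$ is uniform on $[-\frac12,\frac12]$.
2. Put $k_{ji}=\operatorname{round}((S_tx_i)_j/\Delta_{ji}+U_{ji})$ and $y_{ji}=\Delta_{ji}(k_{ji}-U_{ji})$.
3. Send $h_i(k_i)$, where the $h_i:\mathbb Z^{3q}\to\{0,1\}^b$ are independent public random functions.

At the center:

4. In each block, consider the matrices $Y$ whose columns lie in the shifted lattices of Step 2 and match the hashes. Choose one minimizing $\det(\sigma^2TI+YY^\top)$. Split its rows as $Y_t^0,Y_t',Y_t''$.
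5. With $P_t=I-(Y_t^0)^+Y_t^0$ and $H=\sum_tG_t'^\top G_t'$, compute
$$\widehat B=H^{-1}\sum_tG_t'^\top Y_t'(Y_t^0)^+,\qquad \widehat\Sigma_0=\frac1{NT}\sum_tY_t^0Y_t^{0\top},$$
$$\widehat R=\frac1{Nq^2(T-q)}\sum_tG_t'^\top Y_t'P_tY_t''^\top G_t''.$$
6. Symmetrize $\widehat B\widehat\Sigma_0\widehat B^\top+\widehat R$, clip its eigenvalues to $[0,\lambda_1]$, and output the result $\widehat C$.

### B. Primary Provable Results

**Theorem 1.** *Let $C\in\mathcal C(\lambda)$, $s=s(b/K)$ and $1\le t\le d$. With probability at least $1-e^{-t}-O(1/n)$, Algorithm 1 satisfies*
$$\|\widehat C-C\|^2\lesssim\frac{(\lambda_1+s)(\tau+ds)+\lambda_1^2t}{n}.$$
*Moreover, $\mathcal R_1\lesssim\Phi(b/K)$.*

**Theorem 2.** *For every spectrum, $\mathcal R_1\gtrsim\Phi(Kb)$. Hence*
$$\Phi(Kb)\ \lesssim\ \mathcal R_1\ \lesssim\ \Phi(b/K).$$

The proofs are in Appendices B-E and B-F.

*Remark 1.* Replacing $\log(1+u)$ by $u$ in (2) gives $s=\tau/b$, which is the level in the bound of [1]. That bound therefore pays linearly for large eigenvalues, whereas the optimal cost is logarithmic.

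*Remark 2.* ACE uses oblivious measurements. So when the eigenvectors are unrestricted and there is no feedback, choosing measurements from the data gains only constant factors in the bits and the error.

The two theorems identify the budget at which compression becomes statistically free.

**Corollary 1.** *Let $b_*=\sum_j\log(1+d\lambda_j/\tau)$. If $b\ge Kb_*$, then $\mathcal R_1\asymp\lambda_1\tau/n$. Conversely, if $\mathcal R_1\le A\lambda_1\tau/n$ with $1\le A\le cn/d$, then $b\gtrsim b_*/A$.*

Indeed, the first hypothesis gives $s(b/K)\le\tau/d$. The second gives $s(Kb)\lesssim A\tau/d$, and concavity of $\log(1+u)$ finishes the argument.

**Theorem 3.** *Suppose also that $\lambda_d>0$ and $n\ge Kd^4(\lambda_1/\lambda_d)^2$. Then*
$$\mathcal R_{\rm fb}\asymp\frac1n\Big(\lambda_1+\frac\tau b\Big)\Big(\tau+\frac{\omega^2}b\Big).$$
*One broadcast from the center suffices to attain this rate.*

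The proof is in Appendix B-G.

*Remark 3.* The optimal protocol gives eigendirection $j$ a weight proportional to $\lambda_j/\tau+\sqrt{\lambda_j}/\omega$, capped at one. This is the population form of DACE's mixture of $\ell_2$ and $\ell_1$ weights.

### C. Computational Complexity

Sketching a vector takes $O(qd)$ operations, and Steps 5 and 6 take $O(nd^2)$. We know no efficient implementation of Step 4.

That step can be removed at a logarithmic cost. Raise $s$ to $\max\{s,\tau/d\}$, which changes the error bound by a constant. With high probability the integers $k_{ji}$ are then polynomially bounded in $n$, so they can be sent unhashed in $O(b\log n)$ bits.

### D. Analysis on Multiclass Classification

The classifier in [1] assigns $x$ to the class $t$ maximizing $x^\top\Pi_tx$, where $\Pi_t$ projects onto the leading $k$ eigenvectors of that class. Suppose class $t$ has eigengap $\gamma_t>0$ and rate $\Phi_t$. The Davis–Kahan theorem gives $\|\widehat\Pi_t-\Pi_t\|\le2\|\widehat C_t-C_t\|/\gamma_t$. By Markov's inequality, ACE preserves the label of every unit vector with score margin above $\delta$, except with probability
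$$O\Big(\sum_t\frac{\Phi_t(b/K)}{\gamma_t^2\delta^2}\Big).$$

## IV. Examples

The table gives $n$ times the squared error when that error is below the trivial level $\lambda_1^2$. The column for [1] assumes a generic eigenbasis, identifies $m$ with $b$ and omits logarithms. Constants may depend on $\alpha$.

| Spectrum | Bound of [1] | One-way optimum | Feedback optimum, large $n$ |
|---|---|---|---|
| $\lambda_j=1$ | $d^3/b^2$ | $d^3/b^2$ | $d^3/b^2$ |
| $\lambda_j=j^{-\alpha}$, $1<\alpha<2$ | $d/b$ | $1+d/b^\alpha$ | $1+d^{2-\alpha}/b$ |
| $\lambda_j=j^{-\alpha}$, $\alpha>2$ | $d/b$ | $1+d/b^\alpha$ | $1$ |
| rank-$r$ projection, $b\ge r$ | $dr/b$ | $r+de^{-\Theta(b/r)}$ | not covered |

For $\lambda_j=j^{-3}$, the earlier bound reaches uncompressed accuracy at about $d$ entries per vector. Within the range (1), $\Theta(d^{1/3})$ bits are necessary and sufficient without feedback. With feedback and enough samples, $O(\log n)$ bits suffice.

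## V. Conclusion

For one-way compression of Gaussian vectors, the noise level in (2) determines the minimax error for every spectrum. Feedback improves the rate by allowing the noise to be shaped to the eigenbasis. We have not determined the rates outside (1), the feedback rate at moderate $n$, or whether a polynomial-time decoder can avoid the extra logarithm.

## Appendix A. Preliminaries

We use five known facts.

**(F1)** [3]. For $t\ge1$, the sample covariance of $n$ vectors from $\mathcal N(0,\Sigma)$ has spectral error $O(\sqrt{\|\Sigma\|v/n}+v/n)$ with probability $1-e^{-t}$, where $v=\operatorname{tr}\Sigma+t\|\Sigma\|$.

**(F2)** [19]. A standard Gaussian $q\times p$ matrix satisfies $\|GM\|\le\|M\|_F+(\sqrt q+t)\|M\|$ with probability $1-e^{-t^2/2}$. If $q\ge p$, its least singular value is at least $\sqrt q-\sqrt p-t$ with the same probability.

**(F3)** [20], [21]. A smooth function $X$ of standard Gaussians satisfies $\|X-\mathbb EX\|_{L^p}\lesssim\sqrt p\,\|\nabla X\|_{L^p}$ for $p\ge2$. Suppose a centered variable has $L^p$ norms at most $a\sqrt p+a'p$, where $a'\le a$. Then the average of $N$ independent copies is $O(a\sqrt{t/N}+a't/N)$ with probability $1-2e^{-t}$.

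**(F4)** [22], [23]. A density on $\mathbb R^d$ with Fisher information $J$ has entropy at least $\frac d2\log(2\pi ed/J)$ (Stam). Give each parameter an independent squared-cosine prior on $[-a,a]$. If one parameter has prior-averaged Fisher information $I$, its Bayes squared error is at least $1/(I+\pi^2/a^2)$ (van Trees).

**(F5)** [6]. Let $M$ take at most $2^b$ values and let $V$ be a centered random vector. Then $\mathbb E|\mathbb E[V\mid M]|^2\lesssim b$ if all unit marginals of $V$ have sub-Gaussian norm $O(1)$. The bound is $O(b^2)$ if they have subexponential norm $O(1)$.

The upper bound needs one lemma.

**Lemma 1.** *Fix $S_t$ with $\log\det(I+S_tCS_t^\top/\sigma^2)\lesssim q$. Step 4 recovers all the $y_i$ of block $t$ with probability $1-O(e^{-cq})$.*

The lower bound needs three. For a $C^2$ function $Q$, put
$$M(Q)=\max_{0\le j\le2}\ \sup_{|t|\le1}|Q^{(j)}(t)|.$$
For $Q\ge0$, put $\mathcal I(Q)=Q'(0)^2/Q(0)$, with $0/0=0$. By Cauchy–Schwarz, $\mathcal I$ is subadditive. In these lemmas $w$ is an independent standard Gaussian vector.

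**Lemma 2.** *(a) For $Q\ge0$ and any constant $p\ge0$,*
$$\mathcal I(Q)\lesssim\min\{M(Q-p),\ M(Q-p)^2/p\}.$$
*(b) Let $\xi,\xi'$ be independent with centered Gaussian law $\pi$. Let $L$ be linear, with $\operatorname{Cov}(L\xi)$ of rank at least 19. For bounded measurable $\varphi$, the function $Q(t)=\mathbb E_\xi\varphi(\xi,\langle w,L\xi\rangle+t)$ almost surely has a $C^2$ version, and*
$$\mathbb E_wM(Q)^2\lesssim\sup_{|t|\le1}\mathbb E_{\xi,\xi'}\iint(1+\gamma^{-3})\,p_{2\Gamma}(y-t,y'-t)\,|\varphi(\xi,y)\varphi(\xi',y')|\,dy\,dy'. \tag{3}$$
*Here $\Gamma$ is the Gram matrix of $L\xi,L\xi'$, $\gamma$ is its least eigenvalue, and $p_\Gamma$ is the density of $\mathcal N(0,\Gamma)$.*

We always use these versions. They preserve nonnegativity and linear identities.

**Lemma 3.** *Let $z\in\mathbb R^k$ and $y\in\mathbb R^{d'}$ be independent standard Gaussian vectors, with $k\ge20$ and $d'\le d$. Let $0\le f\le1$ and $p=\mathbb Ef(z,y)$. Let $Q_i(t)$ be the same expectation, given $w$, with $y_i$ replaced by $\langle w,z\rangle/(4\sqrt k)+t$. Then*
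$$\sum_i\mathbb E_w\mathcal I(Q_i)\lesssim p\log(1/p)+de^{-ck}.$$

**Lemma 4.** *Let $\beta\ge\log d$ and $20\le k\le d$. Let $\xi\sim\mathcal N(0,\operatorname{diag}(\mu_1,\dots,\mu_k))$, where $s\le\mu_j\le ds$ and $\sum_j\log(1+\mu_j/s)\ge c_3\beta$ for a large universal $c_3$. Let $f_\ell$ be at most $e^\beta$ nonnegative functions summing to one, and put $Q_\ell(t)=\mathbb E_\xi f_\ell(\xi,\langle w,\xi\rangle+t)$. Then*
$$\mathbb E_w\Big[\mathbf 1_{|w|^2\le2k}\sum_\ell\mathcal I(Q_\ell)\Big]\lesssim\frac1{\beta s}.$$

## Appendix B. Theoretical Proofs

### A. Proof of Lemma 1

Given the data and the step, each rounding error is uniform on $[-\Delta_{ji}/2,\Delta_{ji}/2]$. A chi variable with three degrees of freedom times an independent uniform variable on $[-1,1]$ is standard normal. Thus, after averaging over steps and dithers,
$$y_i=S_tx_i+\sigma g_i \tag{4}$$
with independent standard Gaussian $g_i$.

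Put $p=3q$ and $\Sigma=S_tCS_t^\top+\sigma^2I$. The true block is $Y=\Sigma^{1/2}V$, where $V$ is a standard Gaussian $p\times T$ matrix. For a small universal $\delta$, the following hold with probability $1-O(e^{-cq})$:

- The singular values of $V$ lie in $[\sqrt T/2,2\sqrt T]$.
- Every set $S$ of at most $\delta T$ columns has $\|V_S\|^2\le T/8$.
- Every column has $\sum_j\chi_{ji}^2\lesssim q$ and $\prod_j\chi_{ji}\ge e^{-q}$.

These follow from (F2), union bounds and, for the product, Markov's inequality with $\mathbb E\chi^{-1}<1$. Assume them, and condition on everything except the hashes.

We count the candidates $\widetilde Y$ that differ from $Y$ exactly on a set $S$ of $j$ columns and have no larger determinant. Put $D=\sigma^2TI+Y_{S^c}Y_{S^c}^\top$. Then
$$\sigma^2TI\preceq D\preceq D+Y_SY_S^\top\preceq5T\Sigma.$$
Hence $\det D\le(\sigma^2T)^pe^{O(q)}$ and $\det(I+Y_S^\top D^{-1}Y_S)\le e^{O(q)}$. If $j\le\delta T$, then $D\succeq T\Sigma/8$ and the latter determinant is at most $2^j$. So for every $j$, the matrix $Z=D^{-1/2}\widetilde Y_S$ satisfies $\det(I+Z^\top Z)\le e^{O(j)}$.

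Moving $\widetilde Y_S$ within its lattice cell changes $Z$ by a matrix $E$ with $\|E\|_F^2\lesssim j$. The determinant bound persists, because
$$\det(I+(Z+E)^\top(Z+E))\le2^j\det(I+Z^\top Z)\,e^{\|E\|_F^2}.$$
Integrating one column at a time gives
$$\int_{\mathbb R^{p\times j}}\det(I+ZZ^\top)^{-2T}dZ=\prod_{i=0}^{j-1}\frac{\pi^{p/2}\,\Gamma(2T-\frac{i+p}2)}{\Gamma(2T-\frac i2)}\le\big(O(1)/T\big)^{pj/2}.$$
The candidates' cells therefore have total volume at most
$$(\det D)^{j/2}e^{O(Tj)}T^{-pj/2}\le\sigma^{pj}e^{O(qj)}.$$
Each cell has volume at least $\sigma^{pj}e^{-qj}$, so there are at most $e^{O(qj)}$ candidates. Each matches the hashes with probability $2^{-bj}$. The decoding error probability is at most $\sum_{j\ge1}(Te^{O(q)}2^{-b})^j\lesssim e^{-q}$ for large $K$. ∎

### B. Proof of Lemma 2

(a) Let $M=M(Q-p)$. If $M\le p/2$, then $\mathcal I(Q)\le2M^2/p\le M$. Otherwise $Q(0)\le3M$. Nonnegativity and Taylor's formula give $|Q'(0)|t\le Q(0)+Mt^2/2$ for $0\le t\le1$. Taking $t^2=Q(0)/(3M)$ yields $\mathcal I(Q)\le5M\le10M^2/p$.

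(b) We have
$$\mathbb E_wQ(t)Q(t')=\mathbb E_{\xi,\xi'}\iint\varphi(\xi,y)\varphi(\xi',y')\,p_\Gamma(y-t,y'-t')\,dy\,dy'.$$
Whitening shows that $|\partial_1^j\partial_2^jp_\Gamma|\lesssim\gamma^{-j}p_{2\Gamma}$ for $j\le3$. Also $\gamma^{-1}\le\operatorname{tr}\Gamma^{-1}$. Each diagonal entry of $\Gamma^{-1}$ is stochastically dominated by a finite multiple of $1/\chi^2_{18}$, so $\mathbb E\gamma^{-3}<\infty$.

The displayed covariance therefore has continuous derivatives up to order three in each variable. Consequently the mollifications of $Q$ converge in mean square in the Sobolev space $H^3$ on bounded intervals. For $j\le3$ and $|t|\le1$, the moment $\mathbb EQ^{(j)}(t)^2$ is bounded by the right side of (3). The embedding $H^3[-1,1]\subset C^2[-1,1]$ completes the proof. ∎

### C. Proof of Lemma 3

Let $\varphi_i(z,y_i)=\mathbb E[f\mid z,y_i]-\mathbb E[f\mid z]$ and $\alpha_i=\mathbb E|\varphi_i|$. The law with density $f/p$ has relative entropy at most $\log(1/p)$. Apply Pinsker's inequality conditionally on $z$, and then superadditivity of relative entropy over the coordinates $y_i$. This gives
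$$\sum_i\alpha_i^2\le2p^2\log(1/p). \tag{5}$$

Apply (3) to $\varphi_i$ with $L=I/(4\sqrt k)$. With probability $1-O(e^{-ck})$, the eigenvalues of $\Gamma$ lie in $[1/64,1/4]$. On this event the kernel in (3) is $O(e^{-(y^2+y'^2)/2})$, and its contribution is $O(\alpha_i^2)$.

The diagonal entries of $\Gamma^{-1}$ have the law of $16k/\chi^2_{k-1}$, so $\mathbb E\gamma^{-6}\lesssim1$. By Cauchy–Schwarz, the complementary event contributes $O(e^{-ck})$. Thus
$$\mathbb EM(Q_i-p)^2\lesssim\alpha_i^2+e^{-ck}.$$
Use the quadratic bound of Lemma 2(a) when $\alpha_i^2\ge e^{-ck}$, and the linear bound otherwise. We get $\mathbb E\mathcal I(Q_i)\lesssim\alpha_i^2/p+e^{-ck/2}$. Summing and using (5) proves the lemma. ∎

### D. Proof of Lemma 4

Rescale so that $\beta s=1$, and let $\pi$ be the law of $\xi$. Restrict each $f_\ell$ to $|y|\le\sqrt{2k}|\xi|+1$. This leaves $Q_\ell$ unchanged near zero when $|w|^2\le2k$, so it suffices to bound the full expectation for the restricted functions.

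Put $\nu_\ell=f_\ell\,\pi(d\xi)\,dy$. Then $Q_\ell$ is the density of $y-\langle w,\xi\rangle$ under $\nu_\ell$, and $\int|(\xi,y)|^{12}d\nu_\ell\le d^{O(1)}$.

For $r\le1$ and any center $x$,
$$\pi(|\xi-x|\le r)\le e^{\beta/2}\,\mathbb Ee^{-|\xi-x|^2/(2r^2s)}\le e^{\beta/2}\prod_j\Big(1+\frac{\mu_j}{r^2s}\Big)^{-1/2}.$$
Use $1+\mu_j/(r^2s)\ge(1+\mu_j/s)/(2r^2)$ for twenty indices. It follows that every ball of radius $r\le1$ in $\mathbb R^{k+1}$ satisfies
$$\nu_\ell(\text{ball})\lesssim\epsilon r^{21},\qquad\epsilon=e^{-(c_3-1)\beta/2}. \tag{6}$$

*Decomposition.* Starting from $\nu_\ell$, repeatedly choose a ball for which the remaining mass divided by the twelfth power of the radius is at least half its supremum. Remove the remaining mass in that ball and call it a piece. A piece with mass $\alpha$ and radius $\rho$ gives every ball of radius $r$ mass at most $2\alpha(r/\rho)^{12}$.

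The masses $\alpha$ tend to zero. By (6), so do the ratios $\alpha/\rho^{12}$, and hence the pieces exhaust $\nu_\ell$. The contribution of the remainder to $\mathbb E\mathcal I$ tends to zero, by Lemma 2 and dominated convergence. By subadditivity, it suffices to sum over the pieces.

*One piece.* Let its center be $(\xi_0,y_0)$ and its projected density be $Q$. Write $\xi_0=|\xi_0|e$ with $|e|=1$, and put $g=\langle w,e\rangle$ and $u=y_0-g|\xi_0|$. We claim that
$$\mathbb E[\mathcal I(Q)\mid g]\lesssim\alpha(1+|g|)^3(\rho+|u|)^{-3}. \tag{7}$$
By scaling, take $\alpha=\rho=1$. Apply (3) with $L$ the projection onto $e^\perp$, after replacing $y$ by $y-g\langle e,\xi\rangle$. On the piece, this new coordinate is within $1+|g|$ of $u$, and $|L\xi|\le1$. The kernel in (3) is therefore
$$O\big(\gamma^{-4}(1+|g|)^6(1+|u|)^{-6}\big).$$
Moreover,
$$2\gamma\ge\det\Gamma=\operatorname{dist}(\xi,\operatorname{span}e)^2\operatorname{dist}(\xi',\operatorname{span}(e,\xi))^2.$$
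Consider the points of the piece whose $\xi$ lies within $r$ of a given subspace of dimension at most two. They are covered by $O(r^{-3})$ balls of radius $2r$, so they have mass $O(r^9)$. Hence the double integral of $\gamma^{-4}$ over the piece is $O(1)$. Lemma 2(a) with $p=0$ now gives (7).

*Pieces with $\rho\ge1$.* On such a piece, $1+\big|y-g|\xi|\big|\le(2+|g|)(\rho+|u|)$. Since $\sum_\ell f_\ell\le1$, these pieces contribute in total at most a constant times
$$\mathbb E_g\iint(1+|g|)^6\big(1+\big|y-g|\xi|\big|\big)^{-3}\,dy\,\pi(d\xi)\lesssim1.$$

*Pieces with $\rho<1$.* Fix $\ell$ and $r\le1$. When the first piece of radius at most $r$ is chosen, its ratio is $O(\epsilon r^9)$ by (6). At that moment the remaining mass is $O(\epsilon r^9R^{12}+d^{O(1)}R^{-12})$ for every $R>0$. Optimizing $R$ bounds the total mass of all pieces of radius at most $r$ by $d^{O(1)}\sqrt\epsilon\,r^{9/2}$.

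By (7), each piece contributes $O(\alpha\rho^{-3})$. Summing over dyadic $r$ and over $\ell$ gives $e^\beta d^{O(1)}\sqrt\epsilon$, which is $O(1)$ for large $c_3$. ∎

### E. Proof of Theorem 1

By (1), we have $q\le d$, $Nq\asymp n$ and $Nq\ge16d$. Also, any $O(n)$ events of probability $O(e^{-cq})$ have total probability $O(1/n)$. We discard such events without further comment.

*Anchor and decoding.* Let $W=C(C+sI)^{-1}$. Then $\|W\|\le1$ and $\operatorname{tr}W\le b/K\le q/c_1$. By (F2), $\|S_tW^{1/2}\|^2\lesssim q$, so
$$\log\det\Big(I+\frac{S_tCS_t^\top}{\sigma^2}\Big)\le\log\det\Big(I+\frac Cs\Big)+\log\det\Big(I+\frac{S_tWS_t^\top}q\Big)\lesssim q.$$
Lemma 1 shows that all blocks are decoded correctly. It remains to analyze Step 5 on the observations (4).

Condition on $G_0$. Write $x_i=By_i^0+r_i$, where the anchor $y_i^0\sim\mathcal N(0,\Sigma_0)$ and the residual $r_i\sim\mathcal N(0,R)$ are independent. Then
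$$C=B\Sigma_0B^\top+R,\qquad R=C^{1/2}\Big(I+\frac{C^{1/2}G_0^\top G_0C^{1/2}}{qs}\Big)^{-1}C^{1/2}.$$
For large $c_1$, (F1) gives $\|W^{1/2}(G_0^\top G_0/q-I)W^{1/2}\|\le\frac12$. The matrix being inverted is then at least $(C+sI)/(2s)$. Therefore
$$R\preceq2sW,\qquad\|R\|\le2s,\qquad\operatorname{tr}R\lesssim qs. \tag{8}$$

*Regression.* We have $Y_t'=G_t'BY_t^0+E_t'$. Given the sketches and anchors, the columns of the $E_t'$ are independent centered Gaussians with covariance $G_t'RG_t'^\top+\sigma^2I\preceq O(qs)I$. Furthermore,
$$(\widehat B-B)\Sigma_0^{1/2}=H^{-1}\sum_tG_t'^\top E_t'\,(\Sigma_0^{-1/2}Y_t^0)^+.$$
By (F2), each pseudoinverse here has squared norm at most $4/T$, and $H\succeq NqI/4$. The entries of the displayed Gaussian matrix thus have joint covariance at most $O(s/n)I$. Its norm is therefore $O(\sqrt{sd/n})$.

Since $\widehat\Sigma_0\preceq4\Sigma_0$ and $B\Sigma_0B^\top\preceq C$, applying (F1) to the vectors $By_i^0$ gives, with probability $1-e^{-t}$,
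$$\|\widehat B\widehat\Sigma_0\widehat B^\top-B\Sigma_0B^\top\|\lesssim\sqrt{\frac{\lambda_1(\tau+t\lambda_1+sd)}n}+\frac{sd}n. \tag{9}$$

*Residual.* Multiplication by $P_t$ removes the anchor term and leaves $T'=T-q$ independent Gaussian columns. For fixed unit vectors $u,v$, the quantity $u^\top\widehat Rv$ is therefore an average of $N$ independent copies of
$$X=\frac{(G'u)^\top E'E''^\top G''v}{q^2T'},$$
where $E'=G'R^{1/2}\Xi+\sigma V'$ and $E''=G''R^{1/2}\Xi+\sigma V''$. The matrices $G',G'',\Xi,V',V''$ are independent and standard Gaussian. In particular, $\mathbb EX=u^\top Rv$. Put
$$a_0=|G'u|+|G''v|,\qquad a_2=\|E'\|+\|E''\|,$$
$$a_1=\sigma+\|G'R^{1/2}\|+\|G''R^{1/2}\|+\|R^{1/2}\Xi\|.$$
By (8) and (F2), the $L^{4q}$ norms of $a_0,a_1,a_2$ are $O(\sqrt q)$, $O(\sqrt{qs})$ and $O(q\sqrt s)$, respectively. The product rule gives $|\nabla X|\lesssim(a_0a_2^2+a_0^2a_1a_2)/q^3$. By (F3),
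$$\|X-\mathbb EX\|_{L^p}\lesssim s\sqrt{p/q}\qquad(2\le p\le q).$$

The event $\mathcal E=\{a_2\le O(q\sqrt s)\}$ has probability $1-O(e^{-cq})$ and does not depend on $u,v$. On it, $|X|\lesssim sa_0^2/q$. Hence $(X-\mathbb EX)\mathbf 1_{\mathcal E}$ has $L^p$ norm $O(s\sqrt{p/q}+sp/q)$ for every $p\ge2$, and its mean is $O(s/n)$. Apply (F3) and take a union bound over pairs from a $\frac14$-net of size $9^d$. This gives
$$\|\widehat R-R\|\lesssim s\sqrt{d/n}. \tag{10}$$

Step 6 at most doubles the error, so (9) and (10) prove the tail bound. The error never exceeds $\lambda_1$, and integrating the tail gives $\mathcal R_1\lesssim\Phi(b/K)$. ∎

### F. Proof of Theorem 2

*Step 1: the uncompressed bound.* Take $C=\frac12\Lambda^{1/2}(I+\Theta)\Lambda^{1/2}$, with $\Theta$ symmetric and supported on its first row and column. Give its entries the priors of (F4) with $a=1/(4\sqrt d)$. Then $\|\Theta\|\le\frac12$ and $C\in\mathcal C(\lambda)$. Each entry has Fisher information $O(n)$. The spectral norm dominates the norm of the first row, so
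$$\mathcal R_1\ge\mathcal R_{\rm fb}\gtrsim\lambda_1\tau/n. \tag{11}$$
Now put $s=s(Kb)$. If $s<\lambda_1/d$, then (11) suffices. Otherwise it remains to show that
$$\mathcal R_1\gtrsim\min\{\lambda_1^2,\ ds(\lambda_1+s)/n\}. \tag{12}$$

*Step 2: hidden noise.* Let $(\mu_j)$ be either $(\lambda_2,\lambda_4,\dots)$ or $(\lambda_3,\lambda_5,\dots)$. Since $\log(1+\lambda_1/s)\le b$, both lists satisfy
$$\sum_j\log(1+\mu_j/s)\ge(K/2-1)b.$$
Put $\beta=3b$. Choose an integer $k_0\asymp\beta$, with $k_0\ge\beta$, so that the term $de^{-ck_0}$ of Lemma 3 is at most $e^{-3\beta}$.

We construct a vector $\zeta$ that is Gaussian given some hidden parameters. In both cases below, $w\in\mathbb R^k$ is standard Gaussian conditioned on $|w|^2\le2k$, an event of probability at least $\frac12$. Put $\bar\mu_j=\min\{\mu_j,s\}$.

- **Flat case:** $\sum_j\bar\mu_j\ge2k_0s$. Put $k=k_0$ and $\bar\tau=\sum_{j>k}\bar\mu_j\ge\beta s$. Start with coordinates $\sqrt{\bar\mu_j}z_j$ for $j\le k$ and $\sqrt{\bar\mu_j}y_j$ for $j>k$, where $z,y$ are standard Gaussian. Choose a hidden index $i>k$ with probability $\bar\mu_i/\bar\tau$. Replace $y_i$ by $\langle w,z\rangle/(4\sqrt k)$.
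- **Steep case:** otherwise. Put $k=\#\{j:\mu_j>s\}\le2k_0$. For large $K$, these $k$ eigenvalues satisfy the hypotheses of Lemma 4. Take $\zeta=(\xi,\langle w,\xi\rangle/\sqrt{2k})$, with $\xi$ as in that lemma.

In either case, $\zeta$ consists of independent coordinates $\zeta^\circ$ and one *label* coordinate $\langle\theta,\zeta^\circ\rangle$ with $|\theta|\le1$. Its nonzero covariance eigenvalues are therefore bounded by $2\mu_1,2\mu_2,\dots$.

Let $A$ be an independent standard Gaussian matrix with $d$ rows. For smooth bounded functions $F>0$ and $H$ with bounded derivatives, define
$$\mathcal J(H,F)=\mathbb E\,\frac{|\mathbb E_\zeta\nabla H(A\zeta)|^2}{\mathbb E_\zeta F(A\zeta)}.$$
The outer expectation is over $A$ and the hidden parameters. We claim that any such functions $F_\ell$, at most $2^b$ in number and summing to one, satisfy
$$\sum_\ell\mathcal J(F_\ell,F_\ell)\lesssim1/s. \tag{13}$$
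In the flat case we claim more. If $|H_\ell|\le F_\ell$, then
$$\sum_\ell\mathcal J(H_\ell,F_\ell)\lesssim\frac1s\Big(\mathbb E\sum_\ell\frac{H_\ell(U)^2}{F_\ell(U)}+d^{-2}\Big), \tag{14}$$
where $U$ is the image under $A$ of the vector before $y_i$ is replaced.

Let $\nu$ be the unit normal to the hyperplane on which the label equals $\langle\theta,\zeta^\circ\rangle$. Its label coordinate has square at least $\frac12$. The ratio defining $\mathcal J$ depends only on the restriction of $A$ to $\nu^\perp$, and $A\nu$ is a standard Gaussian vector independent of that restriction. Averaging over $A\nu$ gives
$$\mathcal J(H,F)\le2\,\mathbb E\,\frac{\big(\mathbb E_\zeta\,\partial_{\rm label}(H\circ A)(\zeta)\big)^2}{\mathbb E_\zeta(F\circ A)(\zeta)}. \tag{15}$$
Now condition on $A$ instead, and average over the hidden parameters. In the steep case, Lemma 4 bounds the sum in (13) by $O(k/(\beta s))=O(1/s)$.

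In the flat case, let $\psi_j(r)$, for $|j|\le d$, be the probabilities of unbiased rounding of $r\in[-1,1]$ to the adjacent grid points $j/d$. Put $F_{\ell j}=F_\ell\,\psi_j(H_\ell/F_\ell)$. Then
$$\sum_jF_{\ell j}=F_\ell,\qquad\sum_j\frac jdF_{\ell j}=H_\ell,\qquad\sum_j\frac{j^2}{d^2}F_{\ell j}\le\frac{H_\ell^2}{F_\ell}+\frac{F_\ell}{d^2}.$$
Let $p_{\ell j}$ and $Q_{\ell j,i}$ be the quantities of Lemma 3 for $F_{\ell j}\circ A$, written in the coordinates $(z,y)$. The squared label derivative produces a factor $1/\bar\mu_i$, and index $i$ has probability $\bar\mu_i/\bar\tau$. By (15), Cauchy–Schwarz and Lemma 3, the left side of (14) is at most a constant times
$$\frac1{\bar\tau}\,\mathbb E_A\sum_{\ell,j}\frac{j^2}{d^2}\sum_i\mathbb E_w\mathcal I(Q_{\ell j,i})
\lesssim\frac1{\beta s}\,\mathbb E_A\sum_{\ell,j}\frac{j^2}{d^2}\big(\beta p_{\ell j}+e^{-3\beta}\big).$$
Here we used $p\log(1/p)\le3\beta p+e^{-3\beta}$. There are at most $e^\beta$ pairs $(\ell,j)$, so (14) follows. Taking $H_\ell=F_\ell$ gives (13).

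*Step 3: information in one message.* Build independent $(A_1,\zeta_1)$ and $(A_2,\zeta_2)$ from the two lists. Draw a parameter $v\sim\mathcal N(0,I_d)$. Let the data have the law of
$$x=\frac{\sqrt{\lambda_1}\,g\,v+A_1\zeta_1+A_2\zeta_2}{\sqrt{32d}},\qquad g\sim\mathcal N(0,1).$$
Only $g,\zeta_1,\zeta_2$ are redrawn for each observation. Write $\mathcal Z$ for $A_1,A_2$ and the hidden parameters.

Consider a smooth encoder with positive message probabilities $f_\ell$, and absorb the factor $\sqrt{32d}$ into it. Put $P_\ell=\mathbb P(\ell\mid v,\mathcal Z)$. We show that
$$J:=\mathbb E\sum_\ell\frac{|\nabla_vP_\ell|^2}{P_\ell}\lesssim\frac{\lambda_1^2}{s(\lambda_1+s)}. \tag{16}$$

Suppose $s\le\lambda_1$. Since $|u|^2/p$ is jointly convex, we may condition on $g$ and $\zeta_2$. Then (13) for the first block gives $J\lesssim\lambda_1/s$.

Suppose $s>\lambda_1$. Both blocks are then flat. By convexity, condition on $r=\sqrt{\lambda_1}|g|$, and define
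$$F_\ell^\pm(u)=\mathbb E_{\zeta_2}f_\ell(\pm rv+u+A_2\zeta_2),\qquad F_\ell=\frac{F_\ell^++F_\ell^-}2,\qquad H_\ell=\frac{F_\ell^+-F_\ell^-}2.$$
Then $J\le\mathbb E[r^2\sum_\ell\mathcal J(H_\ell,F_\ell)]$, where $\mathcal J$ refers to the first block.

Join $v$ to $-v$ by the path $v\cos\phi+v'\sin\phi$, $0\le\phi\le\pi$, where $v'$ is an independent copy of $v$. At each $\phi$, the velocity is standard Gaussian and independent of the position. Differentiate the square roots along this path and apply (13) to the second block. For every fixed $u$ and $r$, we obtain
$$\mathbb E\sum_\ell\frac{H_\ell(u)^2}{F_\ell(u)}\le\mathbb E\sum_\ell\Big(\sqrt{F_\ell^+(u)}-\sqrt{F_\ell^-(u)}\Big)^2\lesssim\frac{r^2}s.$$
Inserting this into (14) gives $J\lesssim\lambda_1^2/s^2+\lambda_1/(sd^2)$. Since $s\le\tau\le d\lambda_1$, this proves (16).

*Step 4: from information to risk.* With probability $1-O(e^{-cd})$, we have $\|[v,A_1,A_2]\|\le4\sqrt d$ and $|v|^2\ge d/2$. On this event the covariance $C$ of $x$ belongs to $\mathcal C(\lambda)$.

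Take a one-way protocol with worst-case risk $\mathcal R$, and reveal $\mathcal Z$ to the center. Choose $\widehat v$, with $|\widehat v|\le4\sqrt d$, whose associated covariance is closest to $\widehat C$. Note that
$$\|vv^\top-\widehat v\widehat v^\top\|\ge\tfrac12|v|\min_\pm|\widehat v\mp v|.$$
Using (1) for the exceptional event, and then (11), we get
$$D:=\frac1d\,\mathbb E\min_\pm|\widehat v\mp v|^2\lesssim\frac{\mathcal R}{\lambda_1^2}+n^{-2}\lesssim\frac{\mathcal R}{\lambda_1^2}. \tag{17}$$

Fix the public randomness without increasing $D$. The marginal law of $x$ has a density. We can therefore mollify the encoders and mix in a uniform message while changing $D$ arbitrarily little. So we may assume (16) for every message, and we let $J$ denote the largest of these $n$ values.

The messages are independent given $(v,\mathcal Z)$, and their scores are centered. Hence the posterior of $v$ has expected Fisher information at most $d+nJ$. Stam's inequality and Jensen's inequality give the first bound in
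$$\frac d2\log\frac{2\pi e}{1+nJ/d}\le h(v\mid\text{messages},\mathcal Z)\le\log2+\frac d2\log(2\pi eD).$$
The second follows by revealing the better sign and using the Gaussian maximum-entropy bound. Thus $D\gtrsim(1+nJ/d)^{-1}$. Together with (16) and (17), this proves (12). ∎

### G. Proof of Theorem 3

*Upper bound.* Run ACE on half of the data. Theorem 1 with $t=d$ gives squared error $O(\lambda_1^2d^3/n)\le\lambda_d^2$ with probability $1-O(1/n)$. On this event, Weyl's inequality gives $C\preceq3U\Lambda U^\top$, where $U$ is the ordered eigenbasis of the estimate. Broadcast $U$. With $m=b/K$, put
$$p_j=\min\Big\{1,\ m\Big(\frac{\lambda_j}\tau+\frac{\sqrt{\lambda_j}}\omega\Big)\Big\},\qquad D=U\operatorname{diag}(\lambda_j/p_j)U^\top.$$
Then
$$C\preceq3D,\qquad\operatorname{tr}(D^{-1}C)\le6m,\qquad\|D\|\le\lambda_1+\tau/m,\qquad\operatorname{tr}D\le\tau+\omega^2/m.$$

Each remaining encoder examines $2^b$ public proposals from $\mathcal N(0,D)$. It accepts a proposal $y$ with probability $\min\{1,e^{-L}\rho_x(y)\}$, where $\rho_x$ is the density ratio of $\mathcal N(x,D)$ to $\mathcal N(0,D)$. It sends the first accepted index, or any index if there is none.

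With probability $1-e^{-m}$, we have $\kappa=x^\top D^{-1}x\lesssim m$. Under $\mathcal N(x,D)$, the variable $\log\rho_x$ has law $\mathcal N(\kappa/2,\kappa)$. So for a suitable $L\asymp m$ it exceeds $L$ with probability at most $e^{-m}$. Each proposal is then accepted with probability at least $e^{-L}/2$. For large $K$, the output is within $O(e^{-m})$ of $\mathcal N(0,C+D)$ in total variation.

Subtract $D$ from the sample covariance of the outputs, and clip as in Step 6. By (F1), the squared risk is $O(\|D\|\operatorname{tr}D/n)$, as required.

*Lower bound.* Use the family in Step 1 of Appendix B-F, now with all entries $\Theta_{ij}$, $i\le j$, free and with $a=1/(2d)$. Put $u=\sqrt2(I+\Theta)^{-1}\Lambda^{-1/2}x$. Up to a factor of two, the score for $\Theta_{ij}$ is $u_iu_j-\mathbb Eu_iu_j$.

Unit marginals of the score have subexponential norm $O(1)$. By (F5), one message carries total Fisher information $O(b^2)$.

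For the first row, write $u=\theta u_1+r$, where $|\theta|\lesssim1$ and $r$ is independent of $u_1$. Applying the sub-Gaussian case of (F5) to $r$, conditionally on $u_1$, bounds the information about that row by $O(b)$.

Both bounds hold given any earlier messages. By the chain rule, the prior-averaged informations $I_{ij}$ of the transcript satisfy $\sum_jI_{1j}\lesssim nb$ and $\sum_{i,j}I_{ij}\lesssim nb^2$.

For any probability vector $(\pi_i)$ and matrix $E$, we have $\|E\|^2\ge\sum_{i,j}\pi_iE_{ij}^2$. Thus (F4) gives
$$\mathcal R_{\rm fb}\gtrsim\sum_{i,j}\frac{\pi_i\lambda_i\lambda_j}{I_{ij}+d^2}.$$
Take first $\pi=(1,0,\dots,0)$ and then $\pi_i=\lambda_i/\tau$. Cauchy–Schwarz and $n\ge d^4$ yield
$$\mathcal R_{\rm fb}\gtrsim\frac{\lambda_1\omega^2}{nb},\qquad\mathcal R_{\rm fb}\gtrsim\frac{\tau\omega^2}{nb^2}.$$
Together with (11) and $\tau^2\le\lambda_1\omega^2$, these give the claimed product. ∎
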